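# Incremental Recompilation of Envelopes: A Dichotomy for Finite-Domain Languages under Bounded Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental recompilation (Gogic, Papadimitriou & Sideri, 1998) keeps an upper bound on a changing knowledge base inside a tractable language. After each update, the bound is replaced by its *envelope*, the strongest formula of the language that it implies. We determine the languages in which this can go on indefinitely. We consider all finite-domain languages that contain equality and literals and are closed under conjunction and projection. Updates, like Winslett's, send every model to one or more successors, and involve a bounded number of variables. If the language has an *edge polymorphism*, every update and every clause query takes time and space polynomial in the number of variables, however long the history. If it has none, exponential memory is necessary and inference is coNP-hard. For Horn formulas, inference after a sequence of three-literal clauses, not all of them Horn, is PSPACE-complete in each of the five model-based formalisms. We also prove that *in every Boolean language of this kind, under Winslett's updates by formulas of the language, errors do not accumulate*: the bound is always the envelope of the true knowledge base. For 2CNF and affine formulas, such updates can be performed in polynomial time with no bound on their size.

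## 1. Introduction

Selman and Kautz (1996) proposed to speed up reasoning by replacing a propositional theory with its closest Horn approximations, the *envelope* above and a *core* below. Gogic, Papadimitriou and Sideri (1998) asked how such approximations can follow a changing world. Their answer, *incremental recompilation*, is to update each approximation and then approximate the result. They stressed that a useful scheme must be *inductive*: whatever makes reasoning fast before an update must still be there afterwards. They obtained such a scheme for revision by a single Horn clause. They left open whether it can handle richer updates, especially in the formalism of Winslett (1988), whether the representation can be kept small, and how much accuracy is lost along the way.

Later work has mostly concerned a single step. Eiter, Ibaraki and Makino (2001) showed that a bounded disjunction of Horn formulas has an efficiently computable core, but that its envelope may need exponentially many clauses. Babin (2026) proved that Horn envelopes cannot be generated from models in output-polynomial time unless P=NP. Results of this type concern particular ways of writing an envelope down, and leave room for better data structures. Schachte and Søndergaard (2007) computed envelopes in other Boolean languages. Creignou, Ktari and Papini (2018) and Creignou, Haret, Papini and Woltran (2026) studied the postulates that updates within such languages satisfy. In logical filtering, Amir and Russell (2003) kept belief states compact by restricting the actions.

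In this paper we let the target language vary, allow any data structure, and ask when the whole sequence of envelopes can be maintained. *For updates of bounded width, this is possible in polynomial time and space if and only if the language has an edge polymorphism* (Theorems 1 and 3). The statement holds over every finite domain and needs no complexity assumption. Edge polymorphisms come from the theory of constraint satisfaction (Berman et al., 2010; Idziak et al., 2010). The languages that have one include 2CNF, linear equations over a finite field, and cosets in powers of a finite group. Horn formulas have none. Indeed, Horn recompilation is PSPACE-complete, already on instances where reasoning with the true knowledge base is in coNP (Theorem 2).

An example shows how approximation can add difficulty. Let the models over $z,z',z''$ be $101$ and $110$, so that the Horn envelope has the spurious model $100$. Update by the clause $z\to z'\vee z''$ in Winslett's formalism. The true models do not move, and $z$ remains true. The spurious model must be repaired, and one of its repairs is $000$, so the approximation loses $z$. The loss occurs only if *both* original models are present, and this is enough to simulate a universal quantifier.

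The clause in this example is not Horn, and that is no accident. *In every Boolean language, recompilation is exact under Winslett's updates by formulas of the same language* (Theorem 5). That is, approximating after each step gives the same result as approximating once at the end. If the language also has an edge polymorphism, such updates can be processed in polynomial time whatever their size (Theorem 6). We also give the exact complexity of recompilation for every Boolean language (Theorem 7), and show that edge polymorphisms mark the boundary for computing the strongest invariant of a set of bounded actions (Theorem 8).

Some limits should be stated. Our languages are closed under projection, as they must be if they are to express even Winslett's update by a literal. This excludes, for example, Horn clauses of length at most three. The general algorithm covers updates that act on each model separately, and so does not cover the revisions of Dalal and Satoh. Finally, our subject is the upper bound. We maintain cores as well only in languages with a Mal'tsev polymorphism, such as affine formulas (Theorem 4).

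## 2. Negative Results

Variables range over a fixed finite domain $A$ with at least two elements, and we identify a formula with its set of models. A *literal* has the form $x=a$, and a *clause* is a disjunction of conditions $x\ne a$. A *language* $L$ is a class of relations that contains equality and the literals, and is closed under substitution of variables, conjunction and projection (existential quantification). The *envelope* $\mathrm{env}(S)$ is the least relation of $L$ containing $S$. A *core* of $S$ is a maximal relation of $L$ contained in $S$.

A *polymorphism* of $L$ is an operation on $A$ which, applied coordinatewise, preserves every relation of $L$. It is classical that the envelope of a nonempty set $\{s_1,\ldots,s_j\}$ consists of the models $f(s_1,\ldots,s_j)$, where $f$ ranges over the $j$-ary polymorphisms (Geiger, 1968; Bodnarchuk et al., 1969). In particular, envelopes commute with projections. The Horn envelope is the closure under coordinatewise AND.

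**Definition:** Let $r\ge2$. An *$r$-edge operation* is an operation $e$ with $r+1$ arguments such that
$$e(y,y,x,x,\ldots,x)=e(y,x,y,x,\ldots,x)=x,$$
and $e(x,\ldots,x,y,x,\ldots,x)=x$ whenever the single $y$ is in position four or later.

A *Mal'tsev* operation, one with $\mu(x,y,y)=\mu(y,y,x)=x$, becomes an edge operation when its first two arguments are exchanged. A *near-unanimity* operation, which returns $x$ when all its arguments but one equal $x$, becomes one when a dummy first argument is added.

An *update of width $k$* names $k$ variables and gives, for each $a\in A^k$, a nonempty set $U(a)\subseteq A^k$. It acts on sets of models by
$$U(S)=\{(b,c): (a,c)\in S \text{ and } b\in U(a) \text{ for some } a\},$$
where $c$ holds the values of the other variables.

The main example is Winslett's update. Let $m\diamond\phi$ consist of the models of $\phi$ that differ from $m$ in an inclusion-minimal set of variables, and let $S\diamond\phi=\bigcup_{m\in S}m\diamond\phi$. If $\phi$ is satisfiable and has $k$ variables, this is an update of width $k$. The other four model-based formalisms are those of Dalal, Satoh, Borgida and Forbus. We take them as defined by Gogic et al. (1998), so that all four return $S\wedge\phi$ when this is satisfiable.

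Given $\Gamma_0\in L$ and updates $U_1,U_2,\ldots$, the true knowledge base $\Gamma_t$ and the *bound* $B_t$ are
$$\Gamma_t=U_t(\Gamma_{t-1}),\qquad B_0=\Gamma_0,\qquad B_t=\mathrm{env}(U_t(B_{t-1})).$$
Clearly $\Gamma_t\subseteq B_t$. In the *inference problem* of width $k$ we are given $\Gamma_0$ as a conjunction of relations of $L$ on at most $k$ variables each, a sequence of $T$ updates of width at most $k$, and a clause. We are asked whether $B_T$ implies the clause.

Our two negative results are proved in the Appendix.

**Theorem 1:** Suppose that $L$ has no edge polymorphism. The following hold even if $\Gamma_0$ has a single model and all updates are Winslett's updates by relations of $L$ on at most two variables.

(i) Any algorithm that reads a stream of updates to $n$ variables, and then tells which clauses $B_T$ implies, needs $2^{\Omega(n)}$ bits of memory.

(ii) The inference problem is coNP-hard.

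Both statements remain true if $B_T$ is replaced by any set between $\Gamma_T$ and $B_T$. □

Berman et al. (2010) showed that such a language has doubly exponentially many relations. The point of part (i) is that very simple updates already reach doubly exponentially many of them.

**Theorem 2:** For Horn formulas, in each of the five model-based formalisms, inference after a sequence of changes by formulas on at most $k$ variables is PSPACE-complete for every fixed $k\ge3$. It is PSPACE-hard even if each of these formulas is a clause, not necessarily Horn, and the query is a single variable. □

On the hard instances, the same query about $\Gamma_T$ is in coNP, since a counterexample can be traced through the $T$ steps. Note also that the theorem makes no reference to how the bounds are stored. Auxiliary variables and characteristic models cannot circumvent it.

## 3. Efficient Recompilation

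Now let $L$ have an $r$-edge polymorphism. We store a relation by a small set of its models, much as a vector space is stored by a basis. This representation goes back to Bulatov and Dalmau (2006).

Berman et al. (2010) derive from the edge polymorphism two polymorphisms $d$ and $p$ satisfying
$$p(x,y,y)=x,\qquad p(x,x,y)=d(x,y).$$
We use their choice of $d$ and $p$. Order the $n$ variables. A *fork* of a set $R$ is a triple $(i,a,b)$ with $d(a,b)=b$, for which there are $u,v\in R$ that agree before position $i$ and have $u_i=a$ and $v_i=b$. A *frame* of $R\in L$ is a subset with the same forks as $R$ and the same projection on every set of fewer than $r$ variables. We keep only two models for each fork and one for each projected tuple, so a frame has $O(n^{r-1})$ models. Two facts are known.

**(F1)** The envelope of a frame of $R$ is $R$ (Berman et al., 2010).

**(F2)** Given a frame of $R$ and a relation $\psi\in L$ on a bounded number of variables, a frame of $R\wedge\psi$ can be computed in polynomial time (Idziak et al., 2010).

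By applying (F2) to one literal at a time, we can answer *extension queries*: given a partial assignment, find a model of $R$ that extends it, or report that there is none. In particular, we can tell whether $R$ implies a clause. We also need the converse, which uses a standard argument from the same papers.

**Lemma 1:** Suppose that extension queries for $R\in L$ can be answered in polynomial time. Then a frame of any projection of $R$, in any order of the variables, can be computed in polynomial time.

**Proof:** Extension queries for a projection are extension queries for $R$, so it suffices to treat $R$ itself. The small projections are found by direct queries. Given $(i,a,b)$ with $d(a,b)=b$, find any $m\in R$ with $m_i=a$. If there is none, the triple is not a fork. If it is a fork, witnessed by $u$ and $v$, then $p(m,u,v)\in R$ agrees with $m$ before position $i$ and has the value $p(a,a,b)=b$ there. So the query $(m_1,\ldots,m_{i-1},b)$ decides whether the triple is a fork, and supplies witnesses. □

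The difficulty is to find the forks of the envelope after an update. Updating the members of a frame does not suffice, since an update need not respect the polymorphisms. Moreover, computing a frame from an arbitrary generating set is as hard as the subpower membership problem (Bulatov, Mayr & Szendrei, 2019).

We avoid both obstacles by keeping the old and the new values of the updated variables side by side, and placing them *first*. Two models that agree on the old values can be given the same new values. As a result, taking the envelope creates no forks beyond a bounded prefix.

**Theorem 3:** Suppose that $L$ has an edge polymorphism, and fix $k$. From a frame of $R\in L$ and an update $U$ of width $k$, a frame of $\mathrm{env}(U(R))$ can be computed in polynomial time. Hence every update of width at most $k$, and every clause query, takes time and space polynomial in $n$, independently of the number of earlier updates.

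**Proof:** Let $x$ be the tuple of updated variables and $z$ the tuple of the others. By Lemma 1 we may assume that the order is $x,z$. Introduce $k$ new variables $y$, use the order $x,y,z$, and put
$$W=\{(a,b,c):(a,c)\in R,\ b\in U(a)\},\qquad E=\mathrm{env}(W).$$
The projection of $W$ on $y,z$ is $U(R)$, so that of $E$ is $\mathrm{env}(U(R))$. By Lemma 1 it suffices to compute a frame of $E$. We collect its members in two steps.

First consider the forks of $E$ at variables of $z$. The constraint $R(x,z)$ belongs to $L$ and holds in $W$, so it holds in $E$. Deleting $y$ from the witnesses therefore shows that each such fork is a fork of $R$ at the same variable. Conversely, our frame witnesses every fork of $R$ at a variable of $z$ by two models $(a,c)$ and $(a,c')$, with the same $a$. Choose any $b\in U(a)$. Then $(a,b,c)$ and $(a,b,c')$ belong to $W$ and witness the corresponding fork of $E$. We thus obtain witnesses for all forks of $E$ at variables of $z$.

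Next let $J$ be any set of fewer than $r$ variables of $z$. By extension queries to $R$, compute the projection of $W$ on $x,y,J$, together with one model of $W$ for each projected tuple. Call these models $w_1,\ldots,w_j$, and note that $j\le |A|^{2k+r}$. Collect $f(w_1,\ldots,w_j)$ for all $j$-ary polymorphisms $f$. These polymorphisms come from a finite table that depends only on $L$ and $k$. The collected models belong to $E$, and realize its entire projection on $x,y,J$. As $J$ varies, they realize every projection of $E$ on fewer than $r$ variables. They also witness all forks in the first $2k$ positions, since these forks depend only on the projection on $x,y$.

Together the two collections form a frame of $E$. To start the process, we obtain a frame of $A^n$ from Lemma 1, and then a frame of $\Gamma_0$ from (F2). □

By (F2), the updates may be interleaved with observations, that is, conjunctions with bounded relations of $L$. The theorem therefore also covers the formalisms of Borgida and Forbus when the new formula is a bounded relation of $L$.

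In Mal'tsev languages the lower bound can be maintained too.

**Theorem 4:** Suppose that $L$ has a Mal'tsev polymorphism, and fix $k$. If $R\in L$ and $U$ has width $k$, then $U(R)$ has a bounded number of cores. Frames for all of them can be computed in polynomial time from a frame of $R$.

**Proof:** For $a\in A^k$ let $R_a=\{c:(a,c)\in R\}$. If $c\in R_a\cap R_{a'}$ and $c'\in R_a$, then
$$(a',c')=\mu\big((a,c'),(a,c),(a',c)\big)\in R.$$
So any two of the sets $R_a$ are equal or disjoint. Call the nonempty sets $\{b\}\times R_a$ *cells*. Then $U(R)$ is a union of cells. For a $2k$-ary relation $V\in L$, let $V(R)$ be the union of the sets $\{b\}\times R_a$ over $(a,b)\in V$. This relation belongs to $L$.

Let $S$ be a core, and put $V=\{(a,b):\exists c\ (a,c)\in R,\ (b,c)\in S\}$. Then $V\in L$, and $V(R)$ is the union of the cells that meet $S$. Hence $S\subseteq V(R)\subseteq U(R)$, and maximality gives $S=V(R)$.

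The cores are thus the maximal sets of the form $V(R)$ inside $U(R)$, and there are boundedly many choices of $V$. To compare these sets we need only know which $R_a$ are empty and which are equal, and extension queries tell us this. Finally, an extension query for $V(R)$ reduces to boundedly many queries for $R$, so Lemma 1 supplies the frames. □

Updates are monotone, so the lower bound obtained in this way always implies $\Gamma_t$, and hence $B_t$.

## 4. Exact Recompilation

We turn to the quality of the bound. In this section $A=\{0,1\}$. The Boolean languages are known (Post, 1941; Creignou, Kolaitis & Zanuttini, 2008). Up to exchanging 0 and 1, each consists of all conjunctions of literals and of the constraints in one of the following items:

- (a) arbitrary clauses;
- (b) Horn clauses;
- (c) clauses with two literals;
- (d) implications $x\to y$ and negative clauses of length at most $w$, where $1\le w\le\infty$;
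- (e) equalities and negative clauses of length at most $w$, where $1\le w\le\infty$;
- (f) linear equations modulo 2;
- (g) linear equations modulo 2 in two variables.

Case (c) has the majority polymorphism, and cases (f) and (g) have $x\oplus y\oplus z$. For finite $w$, cases (d) and (e) have the near-unanimity polymorphism "at most one of the $w+2$ arguments is 0." The other languages contain all negative clauses, and so have no edge polymorphism, by the criterion quoted in the Appendix.

**Theorem 5:** Let $L$ be any Boolean language. For every set of models $S$ and every $\phi\in L$,
$$\mathrm{env}(\mathrm{env}(S)\diamond\phi)=\mathrm{env}(S\diamond\phi).$$
Hence $B_t=\mathrm{env}(\Gamma_t)$ after any sequence of Winslett's updates by formulas of $L$.

We show that $L$ can express the weakest precondition under which such an update establishes a formula of $L$. This is the usual route to completeness in abstract interpretation (Giacobazzi, Ranzato & Scozzari, 2000). For $Q\subseteq\phi$, call a clause *new* if it is implied by $Q$ but not by $\phi$. Such clauses are familiar from consequence finding (Inoue, 1992).

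**Lemma 2:** We have $m\diamond\phi\subseteq Q$ if and only if $m$ satisfies all new clauses. It suffices to check the new clauses that are prime implicates of $Q$.

**Proof:** Suppose that $m$ violates a new clause $\gamma$. Some model $u$ of $\phi$ also violates $\gamma$, and therefore agrees with $m$ on the variables of $\gamma$. Some $m'\in m\diamond\phi$ differs from $m$ only where $u$ does. Then $m'$ violates $\gamma$, so $m'\notin Q$.

Conversely, let $m'\in m\diamond\phi$ lie outside $Q$. Let $\gamma$ be the negation of the partial assignment on which $m$ and $m'$ agree. By minimality, $m'$ is the only model of $\phi$ that violates $\gamma$. So $\gamma$ is new, and $m$ violates it.

Finally, every new clause contains a prime implicate of $Q$, which is again new. □

**Proof of Theorem 5:** We may assume that $S$ and $\phi$ are nonempty. Let $Q=\mathrm{env}(S\diamond\phi)$. Since $\phi\in L$, we have $Q\subseteq\phi$. Let $P$ be the conjunction of all new clauses. We claim that $P\in L$. It is enough to show that every new prime implicate $\gamma$ of $Q$ follows from a relation of $L$ that $P$ implies.

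In cases (a)–(d), the permitted clauses are closed under resolution, and resolution derives all prime implicates. So $\gamma$ itself belongs to $L$.

In case (e), write each equality as two implications. Resolution shows that a prime implicate of a relation of $L$ either belongs to $L$, or is an implication whose converse the relation also implies. So let $\gamma$ be $x\to y$, with $Q$ implying $x=y$. Since $\gamma$ is prime, $Q$ has models with $xy=00$ and with $xy=11$, and hence so does $\phi$. If $\phi$ implied $y\to x$, this would be a prime implicate of $\phi$, and $\phi$ would imply its converse $\gamma$. Thus $y\to x$ is new as well, and $P$ implies $x=y$.

In cases (f) and (g), project $Q$ on the variables of $\gamma$. The projection is affine and omits the assignment that violates $\gamma$. Since $\gamma$ is prime, it contains all neighbors of this assignment, so it is a hyperplane. The projection of $\phi$ is affine and strictly larger, so it contains all assignments. Every clause excluding a point outside the hyperplane is therefore new. Thus $P$ implies the projection of $Q$, which belongs to $L$ and implies $\gamma$.

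This proves the claim. By Lemma 2, $S\subseteq P$, and so $\mathrm{env}(S)\subseteq P$. By Lemma 2 again, $\mathrm{env}(S)\diamond\phi\subseteq Q$. This gives one inclusion, and the other follows by monotonicity. The last statement follows by induction on $t$. □

For Horn formulas, inference after even one unbounded Horn update is intractable (Eiter & Gottlob, 1992). The languages with an edge polymorphism behave differently.

**Theorem 6:** Let $L$ be a Boolean language with an edge polymorphism. Given $\Gamma,\phi\in L$ of any size, written as in the list above, we can compute in polynomial time a formula for $\mathrm{env}(\Gamma\diamond\phi)$ whose size is polynomial in $n$ alone.

**Proof:** Except in case (f), there are polynomially many permitted constraints $\psi$, and the envelope is the conjunction of those that $\Gamma\diamond\phi$ implies. To test $\psi$, apply Lemma 2 with $Q=\phi\wedge\psi$. The prime implicates of $Q$ have length bounded by a constant that depends only on $L$. So we list all new clauses up to this length, and check that $\Gamma$ implies each of them. Up to exchanging 0 and 1, every test is an instance of 2SAT or of Horn satisfiability.

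In case (f) we may assume that $\Gamma$ and $\phi$ are satisfiable. Solve $\phi$, so that each equation expresses a dependent variable in terms of free ones. Join each dependent variable to the free variables in its equation. Then $\phi$ is the product of its restrictions to the connected components of this graph, and Winslett's update acts on the components independently. Call a component *disturbed* if $\Gamma$ does not imply its equations, and let $Z$ be the union of the disturbed components. We claim that
$$\mathrm{env}(\Gamma\diamond\phi)=\phi\wedge\exists Z\,\Gamma .$$
The right side can be computed, with at most $n$ equations, by Gaussian elimination. It contains the left side, because the update changes only variables of $Z$.

For a free variable $y$, let $\delta_y$ be the change in a solution of $\phi$ caused by flipping $y$. Every model of the right side differs from a model of $\Gamma\diamond\phi$ by a sum of vectors $\delta_y$ with $y\in Z$. It therefore suffices to show that each such $\delta_y$ is the difference of two models of $\Gamma\diamond\phi$.

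Choose $m\in\Gamma$ that violates an equation in the component of $y$. Take a shortest path
$$x_0,\ y_1,\ x_1,\ \ldots,\ x_{j-1},\ y_j=y$$
from the set of dependent variables whose equations $m$ violates. Then $m$ satisfies the equations of $x_1,\ldots,x_{j-1}$. Among $y_1,\ldots,y_j$, the equation of $x_0$ contains only $y_1$, and that of $x_i$, for $i\ge1$, contains only $y_i$ and $y_{i+1}$.

For $0\le s\le j$, consider the solutions of $\phi$ that agree with $m$ on $x_0,\ldots,x_{s-1}$ and on all free variables other than $y_1,\ldots,y_s$. The equations of $x_0,\ldots,x_{s-1}$ require, one after another, exactly that $y_1,\ldots,y_s$ be flipped. So there is just one such solution $u_s$. Any solution closer to $m$ would be another, and therefore $u_s\in m\diamond\phi$. Since $u_j-u_{j-1}=\delta_y$, we are done. □

The path argument is a form of the fact that the circuits through one element determine a connected matroid (Lehman, 1964). Matroid connectivity has also been used for minimal inference from affine formulas (Durand, Hermann & Nordh, 2012).

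**Example:** Theorem 5 does not extend to all finite domains. Let $L$ be the language of linear equations modulo 4, let $\phi$ be $y=2x$, and let $S=\{(0,0),(0,1)\}$. Then $S\diamond\phi=\{(0,0)\}$. But $\mathrm{env}(S)$ contains $(0,2)$, whose update contains $(1,2)$. □

## 5. Discussion

### 5.1 The Choice of a Boolean Language

On the Boolean domain the hard side of the dichotomy splits in two (see the Appendix for the proof).

**Theorem 7:** Let $L$ be a Boolean language and let $k\ge3$. The inference problem of width $k$ is in P if $L$ has an edge polymorphism, PSPACE-complete if $L$ is the Horn language or its dual, and coNP-complete otherwise. □

Thus Horn formulas and their duals are the hardest Boolean targets for recompilation.

Theorem 5 explains why the PSPACE-hardness proof for Winslett's formalism uses non-Horn clauses. With bounded Horn updates we have $B_T=\mathrm{env}(\Gamma_T)$. A clause then fails in $B_T$ exactly when each of its maximal Horn subclauses fails in $\Gamma_T$, and this has a short certificate. Together with Theorem 1, this shows that the restricted problem is coNP-complete.

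### 5.2 Reasoning about Action

Gogic et al. (1998) suggested reasoning about action as a test for their scheme. Suppose that we are given an initial model and a set of updates, called *actions*, which may occur in any order and any number of times. An action whose precondition fails leaves the model unchanged. An *invariant* is a relation of $L$ that contains the initial model and is closed under all actions. The intersection of all invariants is the *strongest* one.

This is the setting of abstract interpretation (Cousot & Cousot, 1979). Familiar instances are the affine invariants of Karr (1976) and the short-clause invariants used in planning (Rintanen, 2000).

**Theorem 8:**

(i) If $L$ has an edge polymorphism, then for actions of any fixed width, a frame of the strongest invariant can be computed in polynomial time.

(ii) Otherwise, for actions of some fixed width, telling whether the strongest invariant implies a clause is PSPACE-hard.

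(iii) For Horn formulas and actions of some fixed width, this question is EXPTIME-complete. □

The proof is in the Appendix. By the time hierarchy theorem, part (iii) rules out a polynomial algorithm unconditionally, although exact reachability is in PSPACE.

### 5.3 Open Problems

We have not classified the languages in which cores can be maintained. Theorem 4 relies on the sets $R_a$ being equal or disjoint, which already fails for 2CNF. Our proof of Theorem 3 needs every model to have a successor, so the revisions of Dalal and Satoh require a different argument. Finally, it would be interesting to know which languages over larger domains satisfy Theorem 5.

## Appendix

We use the following criterion. A language has no edge polymorphism if and only if there are sets $\emptyset\ne C\subsetneq D\subseteq A$ such that
$$N_j=D^j\setminus(D\setminus C)^j$$
belongs to the language for every $j\ge1$. This combines the equivalence of edge and cube terms (Berman et al., 2010) with the theorem on cube term blockers (Marković, Maróti & McKenzie, 2012); see also Kazda and Zhuk (2021). The latter theorem requires the polymorphisms to be idempotent, which holds because our languages contain the literals.

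**Proof of Theorem 1:** Fix $C$ and $D$ as above. Call the values in $C$ *low* and those in $D\setminus C$ *high*, and fix a low value $\ell$ and a high value $h$. For a nonempty set $S$ of models with values in $D$, let $K(S)$ be the family of sets $X$ of variables such that some model of $S$ is high throughout $X$.

The set $D$ is a projection of $N_2$, so $\mathrm{env}(S)$ also has its values in $D$. If $X\notin K(S)$, then $S$ satisfies $N_{|X|}$ on $X$, and so does its envelope. Hence $K(\mathrm{env}(S))=K(S)$.

We use Winslett's updates by three formulas of $L$. They keep all values in $D$, and act on $K$ as follows.

1. The update by $x=\ell$ removes the sets that contain $x$.
2. The update by $N_2(x,y)$ lowers either variable when both are high. It removes the sets that contain both $x$ and $y$.
3. The update by $x=y$ copies either variable into the other. It does not affect the sets disjoint from $\{x,y\}$. Any other set $X$ belongs to $K$ afterwards if and only if $X\setminus\{x,y\}$, together with one of $x$ and $y$, belonged to $K$ before.

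Each rule depends only on $K$, so $K(B_t)=K(\Gamma_t)$ for all $t$. We shall start from a model whose only high value is $h$, and then $h$ is the only high value in $\Gamma_t$. Consequently, a set between $\Gamma_t$ and $B_t$ implies the clause $\bigvee_{x\in X}x\ne h$ if and only if $X\notin K(\Gamma_t)$.

Take $3q$ variables $p_{i,0},p_{i,1},w_i$, for $1\le i\le q$. In the initial model the $p$-variables equal $h$ and the $w$-variables equal $\ell$.

**Claim 1:** Suppose that no member of $K$ contains a $w$-variable. Let $Y=\{u_1,\ldots,u_j\}$ be a set of $p$-variables, with $1\le j\le q$. Then $O(j)$ updates transform $K$ into $\{X\in K:Y\not\subseteq X\}$.

*Proof:* Perform four rounds of updates:

- $u_i=w_i$, for all $i\le j$;
- $w_1=\ell$, then $u_j=\ell$, then $N_2(u_i,w_{i+1})$ for all $i<j$;
- $u_i=w_i$, for all $i\le j$;
- $w_i=\ell$, for all $i\le j$.

After the first round, a set belongs to the family if and only if replacing each $w_i$, $i\le j$, by $u_i$ turns it into a member of the original $K$. So a set $X$ belongs to the final family if and only if it was in $K$, and we can replace some of its elements $u_i$ by $w_i$ so that the result contains neither $w_1$, nor $u_j$, nor any pair $u_i,w_{i+1}$.

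If $Y\subseteq X$, this is impossible: $u_1$ must stay, hence $u_2$ must stay, and so on up to $u_j$. If some $u_s\notin X$, we succeed by replacing exactly the $u_i\in X$ with $i>s$. □

For $\alpha\in\{0,1\}^q$ let $X_\alpha=\{p_{i,\alpha_i}:i\le q\}$. By Claim 1 we can remove any chosen collection of the sets $X_\alpha$ from $K$, and keep the other sets $X_\alpha$. The $2^{2^q}$ choices are distinguished by clause queries, so they require distinct memory states. This proves part (i).

For part (ii), let $F$ be a CNF formula in $x_1,\ldots,x_q$, without empty or tautological clauses. For each of its clauses, apply Claim 1 to the set of those $p_{i,b}$ for which $x_i=b$ falsifies a literal of the clause. Now $X_\alpha\in K$ if and only if $\alpha$ satisfies $F$. Finally, update by $p_{i,0}=p_{i,1}$ for all $i$. By rule 3, $X_{0\cdots0}\in K$ if and only if $F$ is satisfiable. □

**Proof of Theorem 2:** We first prove membership in PSPACE, for arbitrary updates of width $k$, and even allowing some sets $U(a)$ to be empty. A model $m$ belongs to the Horn envelope of $S$ if and only if some member of $S$ is $\ge m$, and each variable false in $m$ is false in some such member. We can therefore test $m\in B_t$ by cycling through all models, and testing each for membership in $U_t(B_{t-1})$ with at most $2^k$ recursive calls about $B_{t-1}$. The recursion has depth $T$ and uses polynomial space.

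In each of the five formalisms, a change by $\phi$ acts as such a map $U_t$, and this map is determined by the projection of $B_{t-1}$ on the variables of $\phi$. So the maps can be computed and stored one after another.

For hardness, take a quantified formula $Q_1x_1\cdots Q_qx_q\,F$, with $F$ in CNF. Let the variable $p_{i,b}$ stand for the literal $x_i=b$. We write a straight-line program whose values are families of sets of $p$-variables. Its first line is the family of all sets that contain no pair $p_{i,0},p_{i,1}$. Its operations are union, intersection, and
$$K/p=\{X:X\cup\{p\}\in K\}.$$

For each clause of $F$ in turn, replace the current family $K$ by the union of the families $K/p$ over the literals $p$ of the clause. After this, the set describing a full assignment belongs to $K$ exactly when the assignment satisfies $F$. Then, for $i=q,\ldots,1$, replace $K$ by the union of $K/p_{i,0}$ and $K/p_{i,1}$ if $Q_i=\exists$, and by their intersection if $Q_i=\forall$. By induction, the set describing an assignment to $x_1,\ldots,x_{i-1}$ now belongs to $K$ exactly when it satisfies $Q_ix_i\cdots Q_qx_q\,F$. So the last family contains $\emptyset$ if and only if the quantified formula is true.

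Give each line of the program its own variable $z$. Let $K_z$ be the family of sets $X$ of $p$-variables such that some model of the current bound makes $X$ true and $z$ false. Taking the envelope does not change $K_z$, because $\bigwedge X\to z$ is a Horn clause.

The initial formula consists of the clauses $\neg p_{i,0}\vee\neg p_{i,1}$. In Winslett's formalism it also asserts all line variables except the first. Thus $K_z$ is correct for the first line. We process each later line $z$ with the following clauses, where $z'$ and $z''$ are earlier lines.

| Value of line $z$ | Winslett's formalism | The other four |
|---|---|---|
| $K_{z'}/p$ | $z\wedge p\to z'$ | $z'\to z$, then $z\vee p$ |
| $K_{z'}\cup K_{z''}$ | $z\to z'$, then $z\to z''$ | $z'\wedge z''\to z$ |
| $K_{z'}\cap K_{z''}$ | $z\to z'\vee z''$ | $z'\to z$, then $z''\to z$ |

**Claim 2:** These steps give $K_z$ the required value, and preserve the families of all earlier lines.

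*Proof:* The current bound is closed under AND. Hence $X\in K_{z'}\cap K_{z''}$ if and only if a single model makes $X$ true and both $z'$ and $z''$ false.

In Winslett's formalism, each clause has the form $z\wedge\bigwedge Y\to\bigvee Z$, where $Y$ contains at most one $p$-variable and $Z$ consists of earlier lines. A model that violates it is repaired by flipping any one of its variables. No $p$-variable becomes true, and no line variable other than $z$ becomes false. Also, flipping $z$ is always a possible repair. So the families of all other lines are unchanged. In particular, $K_z$ stays empty until its own line is processed.

The update keeps the old members of $K_z$. It adds those $X$ for which some model makes $X\cup Y$ true, $Z$ false and $z$ true. The last condition may be dropped, since a model with $z$ false already puts $X$ in $K_z$. Thus $K_z$ becomes
$$K_z\cup\Big\{X:X\cup Y\in\bigcap_{y\in Z}K_y\Big\},$$
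which gives the three required values.

In the other formalisms, every clause in the table contains a line variable positively. The model with all line variables true and all $p$-variables false therefore survives throughout, and every step is a conjunction followed by an envelope. Before line $z$ is processed, the bound does not depend on $z$. While it is processed, the bound can only shrink, and the models with $z$ true remain. So the earlier families are preserved.

When two clauses are used, the first is Horn, so the envelope between them has no effect. Before the last envelope, the models with $z$ false are therefore the old models with $z$ false that satisfy, in the three cases respectively,
$$\neg z'\wedge p,\qquad \neg z'\vee\neg z'',\qquad \neg z'\wedge\neg z''.$$
This gives the required values. □

The final bound implies the variable of the last line if and only if the quantified formula is false. This completes the proof of Theorem 2. □

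**Proof of Theorem 7:** In view of Theorems 1–3, and the first paragraph of the preceding proof, it remains to show membership in coNP in case (a), and in cases (d) and (e) with $w=\infty$. In case (a) we have $B_t=\Gamma_t$, and a sequence of successive models is a certificate.

In the other two cases, $m\in\mathrm{env}(S)$ if and only if two conditions hold. Some member of $S$ is $\ge m$, and every permitted constraint on at most two variables that $m$ violates is also violated in $S$. This can be tested in polynomial time when $S$ is listed. Moreover, by choosing one violator for each such constraint that fails in $S$, we obtain a set $S_0\subseteq S$ of size $O(n^2)$ such that every $m\in\mathrm{env}(S)$ lies in $\mathrm{env}(S_0\cup\{m'\})$ for some $m'\in S$.

Let $M_T$ consist of one model of $B_T$ that violates the query. Going backwards, apply the preceding remark to $S=U_t(B_{t-1})$, and choose one predecessor for each model used. We obtain sets $M_{t-1}\subseteq B_{t-1}$ with
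$$M_t\subseteq\mathrm{env}(U_t(M_{t-1})),\qquad |M_{t-1}|\le|M_t|+O(n^2).$$
These sets have polynomial total size. The displayed inclusions and the inclusion $M_0\subseteq\Gamma_0$ can be checked in polynomial time, and they imply $M_T\subseteq B_T$. □

**Proof of Theorem 8:**

*Part* (i): Modify every action so that it may also leave the model unchanged. Starting from the initial model, apply the actions cyclically by Theorem 3, until a full round changes nothing. The bounds increase and stay inside every invariant, and the last one is itself an invariant. By (F1), a bound grows exactly when it gains a fork or a tuple in a projection on fewer than $r$ variables. This can be read off the frames, and happens $O(n^{r-1})$ times.

*Part* (ii): Fix a deterministic linear-space machine with a PSPACE-complete language and a unique accepting configuration for each tape length. Its configurations are words over a fixed alphabet, and its moves are rules $\sigma\tau\to\sigma'\tau'$ that rewrite two adjacent cells.

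Use high and low values as in Theorem 1, and variables $p_{j,\sigma}$. The code of a word $v$ gives the value $h$ to the variables $p_{j,v_j}$ and the value $\ell$ to all others. Start from the code of the initial configuration. For each rule and position $j$ there is an action: if $p_{j,\sigma}$ and $p_{j+1,\tau}$ are high, overwrite all variables of these two cells with the code of $\sigma'\tau'$. Every invariant contains the codes of all reachable words.

Let $I$ say that all values are in $D$ and that, for each unreachable word $v$, some $p_{j,v_j}$ is low. Then $I\in L$, and $I$ contains the initial model. If an action fires and produces a model that is high on a word $v'$, the previous model was high on a word that the rule rewrites to $v'$. So $I$ is an invariant. For the accepting configuration $v$, the strongest invariant therefore implies $\bigvee_j p_{j,v_j}\ne h$ if and only if the machine does not accept.

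*Part* (iii): The strongest invariant can be computed in exponential time as an explicit set of models. For hardness, fix an alternating linear-space machine with an EXPTIME-complete language (Chandra, Kozen & Stockmeyer, 1981). Write its configurations as pairs $(s,v)$, where $s$ is the state and the word $v$ records the tape and the head position.

We may assume that an existential move changes the state and rewrites two adjacent cells, and that a universal state $s$ has two successor states $s',s''$ and leaves $v$ unchanged. We may also assume a single final accepting configuration. Call a pair $(s,v)$, for any word $v$ of the given length, *accepting* according to the usual inductive definition.

The code of $(s,v)$ makes exactly the $p_{j,v_j}$ true among the variables $p_{j,\sigma}$, and exactly $z_s$ false among a fixed set of state variables. Start from the code of the final configuration. The actions run the machine backwards.

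- For an existential move $(s,\sigma\tau)\to(s',\sigma'\tau')$ at position $j$: if $z_{s'}$ is false and $p_{j,\sigma'}$ and $p_{j+1,\tau'}$ are true, overwrite all state variables and all variables of the two cells with the code of $s,\sigma\tau$.
- For a universal state $s$: if $z_{s'}$ and $z_{s''}$ are both false, overwrite all state variables with the code of $s$.

These actions have bounded width. By induction, every Horn invariant contains the codes of all accepting configurations. In the universal case it contains the AND of the codes of $(s',v)$ and $(s'',v)$, which the second action turns into the code of $(s,v)$.

Conversely, let $I$ be the conjunction of the Horn clauses $\bigwedge_j p_{j,v_j}\to z_s$ over all pairs $(s,v)$ that are not accepting. The initial model satisfies $I$. Suppose that an action fires on a model of $I$, and that the result makes $z_s$ false and all $p_{j,v_j}$ true. Then the previous model did the same for a successor of $(s,v)$ in the existential case, and for both successors in the universal case. These successors are therefore accepting, and so is $(s,v)$. Thus $I$ is an invariant.

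Hence the strongest Horn invariant implies the clause of the initial configuration if and only if the machine does not accept. □
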